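# Interpolation versus the Gomory mixed-integer cut on a random row

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash and Günlük proved that the Gomory mixed-integer cut dominates, in a probabilistic sense, every fixed interpolated cut whose grid misses the right-hand side. We determine how much of this survives when the facet to be interpolated is chosen after the row is seen. We consider a pure integer row with a fixed right-hand side $b\in(0,1)$ and $m$ independent uniform coefficients, and allow all facets of all cyclic group polyhedra of order at most $n$. Our results hold with probability tending to one as $m\to\infty$.

If $m^{k-1}\ll n\ll m^k$ for a fixed integer $k\ge1$, the best interpolated cut beats the Gomory cut on a fraction $k/(k+1)+o(1)$ of the coefficients, with ties counted as one half. For super-polynomial $n$ we find the number of remaining coefficients up to a factor $1+o(1)$ and an additive $o(\sqrt m)$. The least order at which every coefficient can be strictly improved is $\exp\big((1+o(1))\pi\sqrt{2m\max\{b,1-b\}/3}\big)$. We also find the corresponding threshold for improvement by any fixed factor.

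## 1 Introduction

For integers $n>r>0$, Gomory [9] introduced the master cyclic group polyhedron

$$P(n,r)=\mathrm{conv}\Big\{w\in Z_+^{n-1}:\ \sum_{i=1}^{n-1} i\,w_i\equiv r \pmod n\Big\}.$$

The interpolation procedure of Gomory and Johnson [10] turns a facet of $P(n,r)$ into a sub-additive function $h$ on the real line. Given a tableau row

$$\sum_{j=1}^m a_jx_j+x_0=b,\qquad x\in Z^m_+,\ x_0\in Z,$$

with $h(b)>0$, this function yields the cut

$$\sum_{j=1}^m \frac{h(a_j)}{h(b)}\,x_j\ge1. \tag{1}$$

Gomory, Johnson and Evans [11] suggested generating cuts in this way from groups of small order.

The natural competitor of (1) is the Gomory mixed-integer cut (GMIC). Following Cornuéjols, Li and Vandenbussche [3], Dash and Günlük [4] compare the two on a uniformly distributed coefficient. By their Theorem 14, if $nb\notin Z$ then the GMIC has the smaller coefficient more often than the larger one. Basu, Conforti, Di Summa and Zambelli [1] later proved that the GMIC is optimal in the infinite group model for a volume criterion.

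In these results the function $h$ does not depend on the $a_j$. A separation routine, however, chooses $h$ with the row in hand. Fischetti and Saturni [7] study such a routine computationally, and Dash and Günlük [5] find numerically that other group cuts are often satisfied once the GMICs have been added. We are not aware of an earlier coefficient-wise analysis of the best interpolated cut of a given order.

We give such an analysis here. The GMIC holds its own on half of the coefficients, against all interpolated cuts at once, exactly as long as $n=o(m)$. Past this point its share drops to $1/3,1/4,\ldots$ as $n$ passes $m,m^2,\ldots$, and it loses its last coefficient when $\log n$ reaches an explicit multiple of $\sqrt m$.

The rest of this section contains definitions and the precise statements. In Section 2 we construct facets that attain our bounds, and in Section 3 we prove that no facet does better.

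### 1.1 Facets and template functions

Indices of facet coefficients are taken modulo $n$. Let $\Gamma(n,r)$ be the polytope of vectors $\eta\ge0$ with $\eta_0=0$ and

$$\eta_i+\eta_{r-i}=1\ \text{ for all } i,\qquad \eta_i+\eta_j+\eta_l\ge1\ \text{ whenever } i+j+l=r. \tag{2}$$

Given the equations, the inequalities in (2) say that $\eta_i+\eta_j\ge\eta_{i+j}$.

**Theorem 1 (Gomory [9])** *The facets of $P(n,r)$ other than non-negativity constraints are the inequalities $\sum_i\eta_iw_i\ge1$ in which $\eta$ is an extreme point of $\Gamma(n,r)$.*

By the Farkas lemma, every valid inequality $\sum_i\varphi_iw_i\ge1$ for $P(n,r)$ therefore satisfies $\varphi\ge\pi$ for some $\pi\in\Gamma(n,r)$.

**Definition 2** *The* template function *of an extreme point $\eta$ of $\Gamma(n,r)$ is the function $h$ of period 1 that has $h(i/n)=\eta_i$ and is linear on each interval $[i/n,(i+1)/n]$. Its* order *is $n$. A* grid function *of order $n$ is any non-negative sub-additive function of period 1 that vanishes at 0 and is linear on these intervals.*

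Template functions are sub-additive [10]. Hence they, and all non-negative combinations of templates of a common order, are grid functions. We only consider functions with $h(b)>0$.

### 1.2 Comparing cuts on a random row

Fix $b\in(0,1)$, and let $a_1,\ldots,a_m$ be independent and uniform modulo 1. We represent them in the interval $(b-1,b)$ and call them *columns*. The GMIC is then $\sum_jf(a_j)x_j\ge1$, where $f$ has period 1 and

$$f(v)=v/b\ \text{ on } [0,b],\qquad f(v)=-v/(1-b)\ \text{ on } [b-1,0].$$

Note that $f(v)+f(b-v)=1$, that $f(a_j)\ge|a_j|$, and that $f(a_j)$ is uniform on $[0,1]$.

All limits are for $m\to\infty$, with $n=n(m)\ge2$. We write *whp* for "with probability tending to 1". Logarithms are natural, $\|v\|$ is the distance from $v$ to $Z$, and vol is Lebesgue measure.

**Definition 3** *The* deficit *of $h$ is*

$$d(h)=\#\{j: h(a_j)/h(b)>f(a_j)\}+\tfrac12\,\#\{j: h(a_j)/h(b)=f(a_j)\}.$$

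*We let $D(n)$ be the least deficit of a template function of order at most $n$.*

In this notation, Theorem 14 of [4] says that a fixed template of order $n$ with $nb\notin Z$ has expected deficit greater than $m/2$.

**Theorem 4** *(i) Let $k\ge1$ be a fixed integer. If $n/m^{k-1}\to\infty$ and $n/m^k\to0$, then whp*

$$D(n)=\Big(\frac1{k+1}+o(1)\Big)m.$$

*(ii) For every $c>0$ there is an $\varepsilon>0$ such that, if $n\ge cm$, then whp $D(n)\le(1/2-\varepsilon)m$.*

For larger orders, put $\psi(y)=-\log(1-e^{-y})$ and define, for $\lambda\ge0$,

$$\Phi(\lambda)=\min_{\tau>0}\Big\{\tau+\int_\lambda^\infty\psi(\tau x)\,dx\Big\}=\min_{\tau>0}\Big\{\tau+\frac1\tau\sum_{i\ge1}\frac{e^{-i\tau\lambda}}{i^2}\Big\}. \tag{3}$$

The function $\Phi$ is continuous and strictly decreasing, and $\Phi(0)=\pi\sqrt{2/3}$. As $\lambda\to\infty$ we have $\Phi(\lambda)\sim2\log\lambda/\lambda$. Indeed, $\tau\lambda=2\log\lambda$ gives this value, while for $\tau\lambda\le(2-\varepsilon)\log\lambda$ the second term alone is larger.

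Let $\Psi$ be the inverse of $\Phi$, extended by $\Psi(c)=0$ for $c\ge\Phi(0)$. Then $\Psi(c)\sim(2/c)\log(1/c)$ as $c\to0$. Put

$$L(s)=\sqrt{sm}\;\Psi\big(\log n/\sqrt{sm}\big).$$

**Theorem 5** *If $\log n/\log m\to\infty$, then whp*

$$D(n)=(1+o(1))\big(L(b)+L(1-b)\big)+o(\sqrt m).$$

Under this hypothesis $L(s)=o(m)$. If also $\log n=o(\sqrt m)$, the theorem reads

$$D(n)=(1+o(1))\,\frac{m}{\log n}\,\log\frac{m}{\log^2n}.$$

Finally, for $\rho\ge1$ let $n_\rho$ be the least order of a template with $h(a_j)/h(b)<f(a_j)/\rho$ for all $j$, and let

$$\kappa(\rho)=\max\Big\{\sqrt U+\sqrt V:\ U,V\ge0,\ \ \frac Ub+\frac V{1-b}\le\rho,\ \ U-V\in b+Z\Big\}. \tag{4}$$

**Theorem 6** *For fixed $\rho\ge1$, whp $\log n_\rho=(\kappa(\rho)+o(1))\,\pi\sqrt{2m/3}$.*

For $\rho=1$ the feasible points of (4) are $(b,0)$ and $(0,1-b)$, so $\kappa(1)=\sqrt{\max\{b,1-b\}}$.

We prove the lower bounds in these three theorems for all grid functions. Combining facets of a common order therefore does asymptotically no better than using a single facet.

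Some of our tools have known antecedents. Lemma 7 is a quantitative finite-group version of the two-slope approximation of Basu, Hildebrand and Molinaro [2]; see also Köppe and Zhou [13]. The number $\Phi(0)$ is the Hardy–Ramanujan constant, and $\Phi$ is the growth rate of partitions without small parts [6]. Independent geometric multiplicities are a standard device for partitions [8]. The scale $\log n\asymp\sqrt m$ matches that found by Kravitz, Morales and Schildkraut [14], who determine the Frobenius number of a random numerical semigroup up to a constant factor. The union bound over small witnesses in Lemma 11 is in the spirit of Kleitman and Winston [12].

## 2 Templates that improve on the GMIC

### 2.1 Constructing facets

We first show that prescribed coefficients are nearly attained by a template, provided no cheap combination of columns comes close to $b$.

**Lemma 7** *Let $J\subseteq\{1,\ldots,m\}$, $\alpha\in R^J_+$ and $n\omega\ge16$. Suppose that $\|b-a^Tx\|\ge\omega$ for every $x\in Z^J_+$ with $\alpha^Tx<1$. Then some template $h$ of order at most $n$ satisfies*

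$$h(a_j)/h(b)\le\alpha_j+24/(n\omega)\qquad\text{for all } j\in J.$$

**Proof.** Taking $x=0$ shows that $\omega\le\|b\|\le1/2$. Let $q\in\{n-1,n\}$ be even, let $r$ be odd with $|r-qb|\le1$, and let $K$ be the largest odd integer not exceeding $q\omega/2$. Then $K\ge7$, $K-1\ge n\omega/4$ and $\min\{r,q-r\}\ge K$.

The function

$$\varphi(v)=\inf\{\alpha^Tx+(2/\omega)\|v-a^Tx\|:\ x\in Z^J_+\}$$

is sub-additive with period 1. As $1/q\le\omega/2$, the hypothesis gives $\varphi(r/q)\ge1$. So $\sum_i\varphi(i/q)w_i\ge1$ is valid for $P(q,r)$, and some $\pi\in\Gamma(q,r)$ has $\pi_i\le\varphi(i/q)$ for all $i$. In particular $\pi_1,\pi_{-1}\le1/K$, whence $|\pi_{i+1}-\pi_i|\le1/K$. Also,

$$\pi_i\le\alpha_j+1/K\qquad\text{if } j\in J \text{ and } \|i/q-a_j\|\le1/q. \tag{5}$$

We now round $\pi$ to an extreme point. Put $u_i=2+(K-4)\pi_i$. Then $u_i+u_{r-i}=K$ and $|u_{i+1}-u_i|<1$, and $u_i+u_j+u_l\ge K+2$ when $i+j+l=r$.

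For even $i$ let $\bar u_i$ be an even integer nearest to $u_i$, and for odd $i$ let $\bar u_i=K-\bar u_{r-i}$. Then $|\bar u_i-u_i|\le1$, and $\bar u_i$ has the parity of $i$. It follows that $|\bar u_{i+1}-\bar u_i|=1$. If $i+j+l=r$, then $\bar u_i+\bar u_j+\bar u_l$ is odd and at least $K-1$, so it is at least $K$.

Write $|i|$ for $q\|i/q\|$. Since $|r|\ge K$, we have $K-|i-r|\le|i|$. Define

$$N_i=\mathrm{median}\{K-|i-r|,\ \bar u_i,\ |i|\}=\min\big\{|i|,\ \max\{K-|i-r|,\bar u_i\}\big\}.$$

All three arguments have the parity of $i$ and change by $\pm1$ from $i$ to $i+1$, so the same is true of $N_i$. Further, $N\ge0$, $N_0=0$ and $N_i+N_{r-i}=K$.

Let $i+j+l=r$. If $N_i=|i|$, then $N_i+N_j+N_l\ge N_{i+j}+N_l=K$, and likewise if $N_j=|j|$ or $N_l=|l|$. Otherwise $N\ge\bar u$ at all three indices, and the sum is again at least $K$. Thus $N/K\in\Gamma(q,r)$.

Suppose $\xi\in\Gamma(q,r)$ satisfies with equality every constraint that is tight at $N/K$. As $N_1=N_{-1}=1$, the difference $\xi_{i+1}-\xi_i$ equals $\xi_1$ where $N$ rises and $-\xi_{-1}$ where $N$ falls. Rises and falls are equally many, so $\xi_1=\xi_{-1}$ and $\xi$ is a multiple of $N$. Since $\xi_r=1$, we get $\xi=N/K$. Hence $N/K$ is an extreme point. Let $h$ be its template.

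From $u_r=K-2$ we get $K-|i-r|\le u_i+2$, and so $N_i\le u_i+2\le K\pi_i+4$. By (5), $h(a_j)\le\alpha_j+5/K$. Finally $h\le1$ and $h(b)\ge1-1/K$, so $h(a_j)/h(b)\le\alpha_j+6/(K-1)$. ∎

### 2.2 Polynomial orders

**Proof of the upper bounds in Theorem 4.** (i) Let $\omega=(nm^{k-1})^{-1/2}$, so that $n\omega\to\infty$ and $m^k\omega=o(m)$. There are $O(m^k)$ vectors $x\in Z^m_+$ with $1\le\sum_jx_j\le k$, and each has $\|b-a^Tx\|<\omega$ with probability $2\omega$. So whp only $o(m)$ of them have this property.

Delete one column from the support of each such $x$, and let $J$ consist of the other columns. Lemma 7 with $\alpha_j=1/(k+1)$ gives a cut whose coefficients on $J$ are at most $1/(k+1)+o(1)$. As the $f(a_j)$ are uniform, its deficit is whp at most $m/(k+1)+o(m)$.

(ii) Let $A=360/c$ and $\omega=A/m$. Let $J_0=\{j:f(a_j)>1/2\}$. Let $J_1$ consist of those $j$ with $2/5<f(a_j)<1/2$ for which no $i\ne j$ has $\|b-a_i-a_j\|<\omega$.

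A given index lies in $J_1$ with probability $(1-2\omega)^{m-1}/10$, and two given indices do so with probability $(1-4\omega)^{m-2}/100+O(\omega)$. By Chebyshev's inequality, whp

$$|J_0\cup J_1|=\big(1/2+e^{-2A}/10+o(1)\big)m.$$

If $i,j\in J_0\cup J_1$ and $\|b-a_i-a_j\|<\omega$, then $i=j$ or $i,j\in J_0$. In both cases $f(a_j)=1/2+O(\omega)$. Delete the $o(m)$ columns of this kind, and the $o(m)$ columns with $\|b-a_j\|<\omega$. Lemma 7 applies to the rest of $J_0\cup J_1$ with $\alpha_j=1/3$, and gives coefficients at most $1/3+1/15=2/5<f(a_j)$. ∎

### 2.3 Larger orders

For larger $n$ we give up only the columns nearest to zero. Given non-random $\theta_+,\theta_-\ge0$, which may depend on $m$, let $J=\{j:a_j\notin(-\theta_-,\theta_+)\}$. Let $M(\rho,\gamma)$ be the number of $x\in Z_+^J$ with

$$\sum_jf(a_j)x_j\le\rho+\gamma,\qquad\|b-a^Tx\|\le\gamma. \tag{6}$$

**Lemma 8** *Fix $\rho\ge1$ and $\gamma>0$. Suppose that $n\ge m^8$ and that whp $M(\rho,\gamma)\le n/m^8$. Then whp some template of order at most $n$ has $h(a_j)/h(b)<f(a_j)/\rho$ for all $j\in J$.*

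**Proof.** Divide $(b-1,b)$ into $m^3$ equal cells, and condition on the cell of each column. Whp no occupied cell meets $[-m^{-2},m^{-2}]\cup\{\theta_+,-\theta_-\}$. The cells then determine $J$.

Let $\mathcal X$ be the set of non-zero $x\in Z_+^J$ that satisfy (6), with $\gamma/2$ in place of $\gamma$, for some vector $a'$ having the same cells as $a$. The set $\mathcal X$ depends only on the cells. As $|a_j-a_j'|\le|a'_j|/m$, for large $m$ every member of $\mathcal X$ is counted by $M(\rho,\gamma)$. So whp $|\mathcal X|\le n/m^8$.

For $x\ne0$, the conditional density of $a^Tx$ modulo 1 is at most $m^3+1$. Put $\omega=m^4/n$. By a union bound, whp no $x\in\mathcal X$ has $\|b-a^Tx\|<\omega$. The hypothesis of Lemma 7 then holds with $\alpha_j=f(a_j)/(\rho+\gamma/2)$. Since $f(a_j)\ge m^{-2}$, we have $\alpha_j+24/m^4<f(a_j)/\rho$ for large $m$. ∎

Let $M_+(s)$ count the non-negative integer vectors $x$ that are supported on the positive columns of $J$ and have $\sum_j|a_j|x_j\le s$. Define $M_-(s)$ in the same way for the negative columns. Put

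$$\Lambda(s,\theta)=\min_{t>0}\Big\{ts+m\int_\theta^\infty\psi(tv)\,dv\Big\}=\sqrt{sm}\;\Phi\big(\theta\sqrt{m/s}\big).$$

Using the first expression for $\beta\ge1$ and the second for $\beta\le1$, we get

$$\Lambda(\beta s,\theta)\le\max\{\beta,\sqrt\beta\}\,\Lambda(s,\theta). \tag{7}$$

**Lemma 9** *For fixed $s>0$, whp $\log M_\pm(s)\le(1+o(1))\Lambda(s,\theta_\pm)+\log m$.*

**Proof.** We treat $M_+$. Let $t$ attain the minimum defining $\Lambda=\Lambda(s,\theta_+)$. Summing $e^{t(s-a^Tx)}$ over all $x$ with the permitted support gives

$$\log M_+(s)\le ts+\sum_{a_j\ge\theta_+}\psi(ta_j).$$

The right-hand side has mean at most $\Lambda$. As $\psi$ is decreasing, the ratio $\int_y^\infty\psi^2/\int_y^\infty\psi$ is largest at $y=0$, where it is finite. So the variance is $O(\Lambda)$. For fixed $\varepsilon>0$, Chebyshev's inequality shows that a deviation of $\varepsilon\Lambda+\log m$ has probability $O(1/\log m)$. ∎

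For $x\in Z^J_+$, write $U=\sum_{a_j>0}a_jx_j$ and $V=\sum_{a_j<0}|a_j|x_j$. Then $a^Tx=U-V$ and $\sum_jf(a_j)x_j=U/b+V/(1-b)$.

**Proof of the upper bound in Theorem 5.** Fix $\varepsilon\in(0,1)$. Let

$$\theta_+=\sqrt{b/m}\;\Psi\big((1-\varepsilon)\log n/\sqrt{bm}\big),$$

and define $\theta_-$ with $1-b$ in place of $b$. Both tend to 0, and both $\Lambda(b,\theta_+)$ and $\Lambda(1-b,\theta_-)$ are at most $(1-\varepsilon)\log n$.

Let $\gamma$ be small, and put $\gamma'=\gamma(1+1/\|b\|)$. If $x$ satisfies (6) with $\rho=1$, then $U-V$ is within $\gamma$ of $b$ or of $b-1$. In the first case $U\ge b-\gamma$, which forces $V\le\gamma'(1-b)$. The second case is symmetric. Therefore

$$M(1,\gamma)\le M_+\big((1+\gamma)b\big)\,M_-\big(\gamma'(1-b)\big)+M_+(\gamma'b)\,M_-\big((1+\gamma)(1-b)\big).$$

By Lemma 9 and (7), whp

$$\log M(1,\gamma)\le\big(1+\gamma+\sqrt{\gamma'}+o(1)\big)(1-\varepsilon)\log n.$$

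For small $\gamma$ this is below $\log(n/m^8)$. By Lemma 8, whp $D(n)\le m-|J|\le m(\theta_++\theta_-)+o(\sqrt m)$.

It remains to let $\varepsilon$ tend to 0. Given $\varepsilon'>0$, the continuity of $\Psi$ and its asymptotic form at 0 show that, for small $\varepsilon$, we have $\Psi((1-\varepsilon)c)\le(1+\varepsilon')\Psi(c)+\varepsilon'$ for all $c>0$. ∎

**Proof of the upper bound in Theorem 6.** Take $\theta_+=\theta_-=0$, and note that $\Lambda(s,0)=\Phi(0)\sqrt{sm}$. For each $x$ satisfying (6), round $U$ and $V$ up to positive multiples $U',V'$ of $\gamma$. The resulting pairs lie in a fixed finite set of pairs that satisfy the constraints of (4) up to $O(\gamma)$.

Fix $\varepsilon>0$. By compactness, if $\gamma$ is small then all these pairs have $\sqrt{U'}+\sqrt{V'}\le\kappa(\rho)+\varepsilon$. As $M(\rho,\gamma)\le\sum M_+(U')M_-(V')$, Lemma 9 shows that Lemma 8 applies with $n=\lceil\exp((\kappa(\rho)+2\varepsilon)\Phi(0)\sqrt m)\rceil$. ∎

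## 3 Limits of the interpolation procedure

In this section $h$ is any grid function of order at most $n$. Replacing $a_j$, $b$, $h(v)$ by $-a_j$, $1-b$, $h(-v)$ exchanges positive and negative columns and preserves the model. So for Theorems 4 and 5 it suffices to bound the contribution $d_+(h)$ of the positive columns to the deficit.

The function $g(v)=h(v)/h(b)-v/b$ is sub-additive on $R$, and $g(0)=g(b)=0$. Let $y(v)$ be $0$, $1/2$ or $1$ according as $g(v)$ is negative, zero or positive. Then $d_+(h)=\sum_{a_j>0}y(a_j)$. Since $g(u)+g(v)+g(b-u-v)\ge0$, we have

$$g(b-u-v)\le0\quad\Longrightarrow\quad y(u)+y(v)\ge1. \tag{8}$$

Call a positive column *kept* if $g(a_j)\le0$. At most $d_+(h)$ positive columns are not kept, and $g\le0$ at every sum of kept columns. We will show that when many small columns are kept, their sums are so widely spread that (8) forces a large deficit.

### 3.1 Properties of random rows

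Given $\gamma\in(0,1/2)$, call $a_j$ *interior* for the order $q\le n$ if $\|qa_j\|>\gamma$. In that case $[a_j-\gamma/n,a_j+\gamma/n]$ contains no multiple of $1/q$. A function that is linear between consecutive multiples of $1/q$ is therefore bounded above on $a_j+I$ by its value at $a_j$, for at least one of the intervals

$$I=[0,\gamma/n],\qquad I=[-\gamma/n,0]. \tag{9}$$

**Lemma 10** *If $\gamma$ is fixed and $\log n=o(m)$, then whp, for every order $q\le n$, at most $3\gamma m$ columns fail to be interior.*

**Proof.** Each column fails with probability $2\gamma$. Hoeffding's inequality and a union bound give a failure probability of at most $ne^{-2\gamma^2m}$. ∎

**Lemma 11** *For $s\in(0,b)$ and $\varepsilon>0$ there are $\beta,R>0$ with the following property. Suppose each $F\subseteq\{1,\ldots,m\}$ is assigned at most $2m$ closed sets, depending measurably on $(a_j)_{j\in F}$ alone. Then the following holds whp. If $|F|\le\beta m$, if $S\subseteq[0,s]$ is assigned to $F$ and has $\mathrm{vol}(S)\ge R/m$, and if $g\le0$ on $S$, then*

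$$d_+(h)\ge\big((b-s)/2-\varepsilon\big)m.$$

**Proof.** Fix $F$, condition on its columns, and take one of its sets $S$ as in the statement. Shrink $S$ so that $\mathrm{vol}(S)=R/m$. Form a graph on the indices outside $F$, joining $i$ and $j$ when $a_i,a_j>0$ and $b-a_i-a_j\in S$. Let

$$\nu=\min\Big\{\sum_jy_j:\ 0\le y_j\le1,\ \ y_i+y_j\ge1\text{ for each edge } ij\Big\}.$$

By (8), $d_+(h)\ge\nu$ for every $h$ with $g\le0$ on $S$.

For an optimal $y$, the number of edges is at most

$$\sum_jy_j\deg(j)\le R\nu+\sum_j(\deg(j)-R)^+.$$

Given $a_j$, the degree of $j$ is binomial with mean at most $R$, so $E(\deg(j)-R)^+\le\sqrt R$. If $0<a_i<b-s$ then $b-a_i-S\subseteq(0,b)$, so each pair is an edge with probability at least $(b-s)R/m$. It follows that

$$E\nu\ge\big((b-s)/2-\beta-R^{-1/2}\big)m-1.$$

Choose $\beta$ and $R$ with $\beta+R^{-1/2}\le\varepsilon/3$. Changing one column affects only the edges at one vertex, and so changes $\nu$ by at most 1. By the bounded differences inequality [15], $P(\nu<E\nu-\varepsilon m/2)\le e^{-\varepsilon^2m/2}$. There are at most $2m(e/\beta)^{\beta m}$ pairs $(F,S)$, so a union bound completes the proof when $\beta$ is small. ∎

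The next lemma controls all subsets of the columns in an interval $W\subseteq(b-1,b)$ at once. Fix an integer $T$. A *labelled set* is a set $B$ of columns in $W$, each with a label from $\{1,\ldots,T\}$. A *rule* measurably assigns a *bad set* of reals to every finite sequence of labelled reals. A column of $B$ is *bad* if it lies in the bad set of the sequence of columns of $B$ with smaller index.

**Lemma 12** *Let $W$ have length $\theta$, where $m\theta\to\infty$. Consider a rule whose bad sets have measure at most $\sigma=o(\theta)$. For fixed $\delta>0$, whp no labelled set has more than $\delta m\theta$ bad columns.*

**Proof.** Condition on which columns lie in $W$. Whp there are at most $2m\theta$ of them, and they are independent and uniform on $W$. There are at most $(2T+1)^{2m\theta}$ ways to choose the indices and labels of $B$ and to mark $\lceil\delta m\theta\rceil$ of its members. Revealing the columns in order of index shows that all marked columns are bad with probability at most $(\sigma/\theta)^{\delta m\theta}$. The product of the two bounds tends to 0. ∎

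### 3.2 Polynomial orders

**Proof of the lower bound in Theorem 4.** We show that whp every $h$ has $d_+(h)\ge bm/(k+1)-o(m)$.

*Case 1: $k=1$.* By (8), $y(v)+y(b-v)\ge1$, so $\int_0^by\ge b/2$. Divide $[0,b]$ into $C=\lceil\sqrt{nm}\rceil$ equal intervals, and let $m_i$ be the number of columns in the $i$th. Then $E\sum_i|m_i-bm/C|\le\sqrt{mC}=o(m)$, so whp this sum is $o(m)$. For every $h$, the function $y$ is constant on all but $O(n)=o(C)$ of the intervals. Hence $d_+(h)\ge m\int_0^by-o(m)$, uniformly in $h$.

*Case 2: $k\ge2$.* Let $\theta=b/(k+1)$ and fix $\varepsilon\in(0,\theta/3)$. Put $s=(k-1)\theta+\varepsilon$ and $\gamma=\varepsilon/3$. Take $\beta\le\varepsilon/2$ and $R$ from Lemma 11, and let $u=\lfloor\beta m/k\rfloor$.

Given a set $F$ of $(k-1)u$ columns, split it by index into consecutive blocks $B_1,\ldots,B_{k-1}$ of size $u$. For an interval $I$ in (9), define

$$S_0=I,\qquad S_i=\bigcup_{j\in B_i}(S_{i-1}+a_j).$$

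Assign to $F$ the two resulting sets $S_{k-1}$, which are translates of each other. We claim that whp $\mathrm{vol}(S_{k-1})\ge R/m$ whenever all columns of $F$ lie in $W=(0,\theta]$.

When a column of $B_i$ is about to be added, let $S'$ be the union of the translates of $S_{i-1}$ by the earlier columns of $B_i$. Declare $v$ bad if $\mathrm{vol}(S')\le R/m$ and $S'$ covers more than half of $S_{i-1}+v$. Since

$$\int\mathrm{vol}\big(S'\cap(S_{i-1}+v)\big)\,dv=\mathrm{vol}(S')\,\mathrm{vol}(S_{i-1}),$$

the bad set has measure at most $2R/m$. By Lemma 12, whp no $F$ has more than $u/2$ bad columns. Then $\mathrm{vol}(S_i)\ge\min\{R/m,\ u\,\mathrm{vol}(S_{i-1})/4\}$. The claim follows, because $n=o(m^k)$ gives $(u/4)^{k-1}\gamma/n\ge R/m$ for large $m$.

Now suppose that $d_+(h)\le(\theta-3\varepsilon)m$. Whp $W$ contains at least $(\theta-\varepsilon)m$ columns, so at least $2\varepsilon m$ of them are kept. By Lemma 10, at least $\varepsilon m$ of these are interior. For at least half of those, $g\le0$ on $a_j+I$ with one and the same $I$.

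Choose $F$ among these last columns. Then $S_{k-1}\subseteq[0,s]$, and $g\le0$ on $S_{k-1}$ by sub-additivity. Lemma 11 gives $d_+(h)\ge(\theta-3\varepsilon/2)m$, a contradiction. ∎

### 3.3 Sums of many columns

When the number of summands grows with $m$, we measure the spread of their sums by entropy. We write $H$ both for the Shannon entropy of a discrete variable and for the differential entropy of a continuous one.

**Lemma 13** *For every $\varepsilon\in(0,1)$ there is a $\delta\in(0,1/4)$ with the following property. Let $Z$ have a bounded density with bounded support. Let $X\in\{0,\ldots,Q\}$ be independent of $Z$, with all non-zero probabilities at least $p$. Suppose that a Borel set $S$ and a number $v$ satisfy*

$$P(Z\in S)\ge1-2\delta,\qquad P(Z+iv\in S)\le\delta p\quad\text{for all integers } i \text{ with } 1\le|i|\le Q.$$

*Then $H(Z+vX)\ge H(Z)+(1-\varepsilon)H(X)$.*

**Proof.** Let $p_i=P(X=i)$. The difference $H(Z+vX)-H(Z)$ is the mutual information of $X$ and $Z+vX$. It equals $\sum_ip_iK_i$, where $K_i\ge0$ is the relative entropy of $Z+iv$ with respect to $Z+vX$.

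If $p_i>0$, the set $S+iv$ has probability at least $1-2\delta$ under the first law and at most $(1+\delta)p_i$ under the second. The data processing inequality gives

$$K_i\ge(1-2\delta)\log(1/p_i)-\zeta,$$

where $\zeta$ is $\delta$ plus the binary entropy of $2\delta$. Put $u_0=e^{-4/\varepsilon}$, and choose $\delta$ so that $2\delta+\zeta/u_0\le\varepsilon/2$.

Let $u=1-\max_ip_i$, which we may assume is positive. Then $H(X)\ge u$ and $H(X)\ge u\log(1/u)$. If $u\ge u_0$, we get

$$\sum_ip_iK_i\ge(1-2\delta)H(X)-\zeta\ge(1-\varepsilon)H(X).$$

If $u<u_0$, we drop the term with the largest $p_i$, which contributes at most $u$ to $H(X)$. This gives

$$\sum_ip_iK_i\ge(1-2\delta)H(X)-2u\ge(1-2\delta-\varepsilon/2)H(X)\ge(1-\varepsilon)H(X).\qquad∎$$

From now on the labels stand for non-random distributions $\mu_1,\ldots,\mu_T$ on $\{0,\ldots,Q\}$. These may depend on $m$, but $T$ and $Q$ are fixed. With a labelled set $B$ we associate

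$$Z_B=Z_0+\sum_{j\in B}a_jX_j.$$

Here $Z_0$ is uniform on an interval of length $\gamma/n$, each $X_j$ has the distribution given by its label, and all these variables are independent. Probabilities, means and variances involving the $X_j$ are taken with the row held fixed.

**Lemma 14** *Fix $\varepsilon\in(0,1)$ and $\gamma\in(0,1/2)$, and let $W$ have length $\theta$. Suppose the $\mu_i$ have entropy at most $H^*$ and non-zero probabilities at least $p$. Assume that*

$$m\theta\to\infty,\qquad\log n/\log m\to\infty,\qquad m\theta H^*=O(\log n),\qquad0<\sigma=o(p\theta).$$

*Then there is a $\delta>0$ such that the following holds whp. For every labelled set $B$ with $\sum_{j\in B}H(X_j)\ge(1+\varepsilon)\log n$, every Borel set $S$ with $P(Z_B\in S)\ge1-\delta$ has $\mathrm{vol}(S)>\sigma$.*

**Proof.** Take $\delta$ from Lemma 13, applied with $\varepsilon/4$. A sequence of labelled reals determines a partial sum $Z'$ of the above form. Let $S'$ be the set where the density of $Z'$ is at least $\delta/\sigma$, so that $\mathrm{vol}(S')\le\sigma/\delta$.

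Declare $v$ bad if $P(Z'+iv\in S')>\delta p$ for some $i$ with $1\le|i|\le Q$. As $\int P(Z'+iv\in S')\,dv=\mathrm{vol}(S')/|i|$, the bad set has measure at most $2Q\sigma/(\delta^2p)=o(\theta)$. By Lemma 12 and the bound on $H^*$, whp the bad columns of any labelled set have total entropy at most $(\varepsilon/2)\log n$.

Suppose that $B$ and $S$ violate the conclusion. Every partial sum $Z'$ of $Z_B$ is independent of $Z_B-Z'$, and so lies in some translate of $S$ with probability at least $1-\delta$. The part of this translate outside $S'$ has probability at most $\delta$. Hence $P(Z'\in S')\ge1-2\delta$.

Lemma 13 therefore applies at every column that is not bad. At a bad column the entropy does not decrease. Consequently

$$H(Z_B)\ge\log(\gamma/n)+(1-\varepsilon/4)(1+\varepsilon/2)\log n\ge\log\gamma+(\varepsilon/8)\log n.$$

But $Z_B$ lies in an interval of length $O(m)$, so $H(Z_B)\le\log m+O(1)$. This is a contradiction. ∎

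The function $\Phi$ enters through the best choice of the distributions $\mu_i$.

**Lemma 15** *Fix $s>0$, $\lambda\ge0$ and $0<c<\Phi(\lambda)$. There are constants $C,\varepsilon>0$ and finitely supported distributions $\mu_1,\ldots,\mu_T$, none depending on $m$, such that the following holds whp. After any set of at most $\lambda\sqrt{sm}$ columns is deleted, the smallest remaining positive columns can be labelled to form a set $B$ in $(0,C/\sqrt m]$ with $|B|=O(\sqrt m)$ and*

$$\sum_{j\in B}H(X_j)\ge c\sqrt{sm},\qquad E\sum_{j\in B}a_jX_j\le(1-\varepsilon)s,\qquad\mathrm{var}\sum_{j\in B}a_jX_j=O(m^{-1/2}).$$

**Proof.** The geometric distribution on $Z_+$ with ratio $e^{-\tau x}$ has mean $e_\tau(x)=1/(e^{\tau x}-1)$ and entropy $H_\tau(x)=\tau x\,e_\tau(x)+\psi(\tau x)$. At the minimizer in (3) the derivative vanishes, which gives $\int_\lambda^\infty x\,e_\tau(x)\,dx=1$ and $\int_\lambda^\infty H_\tau(x)\,dx=\Phi(\lambda)$. Increase $\tau$ slightly, so that the first integral becomes $1-\varepsilon$ while the second stays above $c$.

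Both integrands decrease in $x$. Put $x_i=\lambda+(i+1)\Delta$. For small $\Delta$ and large $T$,

$$\Delta\sum_{i=1}^Tx_i\,e_\tau(x_i)\le1-\varepsilon,\qquad\Delta\sum_{i=1}^TH_\tau(x_i)>c.$$

Let $\mu_i$ be the geometric distribution at $x_i$, conditioned on $\{0,\ldots,Q\}$. For large $Q$, both inequalities also hold for the means and entropies of the $\mu_i$.

Sort the remaining positive columns by size, form $T$ consecutive groups of $\lfloor\Delta\sqrt{sm}\rfloor$ columns, and give the $i$th group the label $i$. Whp each interval $(0,x_i\sqrt{s/m}]$ contains $(x_i+o(1))\sqrt{sm}$ columns before the deletion, and so contains the $i$th group. The three estimates follow. ∎

### 3.4 Larger orders

**Proof of the lower bound in Theorem 5.** Let $L=L(b)$. Passing to a subsequence, we may assume that $\log n/\sqrt{bm}\to c\in[0,\infty]$. If $c\ge\Phi(0)$ then $L=o(\sqrt m)$, and there is nothing to prove for the positive columns.

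Let $c<\Phi(0)$, fix a small $\varepsilon>0$, and suppose that $d_+(h)\le(1-4\varepsilon)L$. We first find a labelled set $B$ of $o(m)$ kept columns such that, for a constant $\varepsilon'\in(0,1)$,

$$\sum_{j\in B}H(X_j)\ge(1+\varepsilon')\log n,\qquad E\sum_{j\in B}a_jX_j\le(1-\varepsilon')b,\qquad\mathrm{var}\sum_{j\in B}a_jX_j=o(1). \tag{10}$$

The interval $W$ and the distributions will not depend on $h$, and will satisfy the hypotheses of Lemma 14 with $\sigma=R/m$ for every fixed $R$.

*Case 1: $c>0$.* Put $\lambda=(1-3\varepsilon)\Psi(c)$, so that $\Phi(\lambda)>c$. For large $m$, at most $\lambda\sqrt{bm}$ positive columns are not kept. Delete them, and apply Lemma 15 with $s=b$ and a constant between $c$ and $\Phi(\lambda)$. Here $\theta=C/\sqrt m$, while $p$ and $H^*$ are constants, so the hypotheses of Lemma 14 hold.

*Case 2: $c=0$.* Now $\lambda=L/\sqrt{bm}$ tends to infinity, and

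$$\log n=\sqrt{bm}\,\Phi(\lambda)=(2+o(1))(bm/L)\log\lambda.$$

Let $\theta=(1-2\varepsilon)L/m$. Whp $W=(0,\theta]$ contains at least $(1-3\varepsilon)L$ columns, so we can take for $B$ a set of $\lfloor\varepsilon L\rfloor$ kept columns in $W$. Let every $X_j$ be a Bernoulli variable with mean

$$p=\frac{(1-\varepsilon)b}{\varepsilon L\theta}=\Theta(\lambda^{-2}).$$

Then $\sum_ja_jX_j$ has mean at most $(1-\varepsilon)b$ and variance at most $b\theta=o(1)$. The total entropy is

$$(2+o(1))\,\varepsilon Lp\log\lambda=\Big(\frac{1-\varepsilon}{1-2\varepsilon}+o(1)\Big)\log n.$$

So (10) holds with $\varepsilon'=\varepsilon$. Also $m\theta H^*=O(\log n)$ and $mp\theta=\Theta(m/L)\to\infty$, as Lemma 14 requires.

In both cases put $\gamma=\varepsilon'b/20$ and $s=(1-\varepsilon'/5)b$. Take $\beta$ and $R$ from Lemma 11, with $(b-s)/4$ as its error parameter. By Lemma 10, some column $a_i\in(0,\varepsilon'b/4]$ outside $B$ is kept and interior. Choose $I$ in (9) so that $g\le0$ on $a_i+I$.

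Let $\Sigma$ be the set of non-negative integer combinations of columns of $B$ that do not exceed $(1-\varepsilon'/2)b$, and let $S=a_i+I+\Sigma$. Then $S\subseteq[0,s]$ and $g\le0$ on $S$. With $Z_0$ uniform on $a_i+I$, Chebyshev's inequality and (10) give $P(Z_B\in S)=1-o(1)$. By Lemma 14, $\mathrm{vol}(S)>R/m$.

The set $S$ is determined by the columns of $F=B\cup\{i\}$, the choice of $i$ in $F$, and the choice of $I$. As $|F|=o(m)$, Lemma 11 gives $d_+(h)\ge(b-s)m/4$. This contradicts $L=o(m)$. ∎

**Proof of the lower bound in Theorem 6.** Let $(U,V)$ attain the maximum in (4), and put $z=U-V$. As $z\ne0$, we may assume by reflection that $z>0$. Fix $0<c<c'<\Phi(0)$ and let $n=\lfloor\exp(c\,\kappa(\rho)\sqrt m)\rfloor$.

Apply Lemma 15, with $\lambda=0$ and the constant $c'$, to the positive columns with $s=U$. If $V>0$, apply it also to the negative columns with $s=V$. We obtain a labelled set $B$, determined by the columns in $W=[-C/\sqrt m,C/\sqrt m]$, with total entropy at least $(c'/c)\log n$.

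Let $Z^+$ and $Z^-$ be the sums of $|a_j|X_j$ over the positive and the negative columns of $B$, so that $Z^-=0$ if $V=0$. Their means are at most $(1-\varepsilon)U$ and $(1-\varepsilon)V$. Decreasing $\varepsilon$, we may assume that $\varepsilon z\le b/2$.

By adding a non-negative integer constant to one $X_j$ on each side that occurs, we raise the means to $(1-\varepsilon)U+o(1)$ and $(1-\varepsilon)V+o(1)$. This only translates $Z_B$. Let $\Sigma$ be the set of values taken by $Z^+-Z^-$ on the event

$$Z^-\le V,\qquad|Z^+-Z^--(1-\varepsilon)z|\le\varepsilon z/4,$$

which has probability $1-o(1)$. Let $\gamma=\varepsilon z/20$. By Lemma 14, whp $\mathrm{vol}(I+\Sigma)>m^{-3/4}$ for both intervals $I$ in (9).

Condition on the columns in $W$. Whp there are $O(\sqrt m)$ of them, and the other columns are independent and uniform outside $W$. For $a_i\in(C/\sqrt m,\varepsilon z/4]$ and large $m$, the set $z-a_i-I-\Sigma$ lies in $(0,b)\setminus W$. Given $a_i$, it contains no column with probability at most $(1-m^{-3/4})^{m/2}$. So whp each of these at most $2m$ sets contains a column.

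Now suppose that $h(a_j)/h(b)<f(a_j)/\rho$ for all $j$. By Lemma 10, some $a_i\in(C/\sqrt m,\varepsilon z/4]$ is interior. Choose $I$ so that $h(v)/h(b)<v/(\rho b)$ on $a_i+I$. By the previous paragraph,

$$z=v+a_j+v'\qquad\text{for some } v\in a_i+I,\ \ a_j>0,\ \ v'\in\Sigma.$$

Expanding $v'$ writes $z$ as a sum of terms $t$, each with $h(t)/h(b)<f(t)/\rho$. The absolute values of the negative terms add up to some $V'\le V$, so the positive terms add up to $z+V'\le U$. Since $z\in b+Z$, sub-additivity gives

$$1=\frac{h(z)}{h(b)}<\frac1\rho\Big(\frac Ub+\frac V{1-b}\Big)\le1.$$

This contradiction shows that whp $n_\rho>n$. ∎

## 4 Concluding Remarks

On a uniformly random row, the freedom to choose the facet is worth only $o(m)$ coefficients while the group is much smaller than the row is long. This extends the conclusion of [4] from a fixed template to any separation routine over such groups. By Theorem 4(ii), the extension already fails at orders proportional to $m$. For irrational $b$, every template that we construct satisfies the hypothesis $nb\notin Z$ of [4], so the failure is due only to the choice being made after the row is seen.

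Our results concern the integer variables of a single row. The templates of Lemma 7 can be steep, and would then give continuous variables large coefficients. We have also not determined the constant in Theorem 4 when $n$ is proportional to $m^k$. By monotonicity, $D(n)/m$ then lies asymptotically between $1/(k+2)$ and $1/(k+1)$.
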